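# LIMITS TO THE COVERAGE ACCURACY OF ROOT-$n$ INFERENCE IN SINGLE-INDEX QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

The index of a single-index quantile regression has root-$n$ consistent, asymptotically normal estimators. This paper asks how accurate inference on the index can be. The covariates lie in a ball, and the link is nonconstant with Hölder smoothness $s\ge2$. The joint density of the data is bounded below near the quantile and has Hölder smoothness $\gamma\in(1/(2s),1]$. Put $\epsilon_n=n^{-(2s\gamma-1)/(4s+2)}$. Up to logarithmic factors, the smallest worst-case coverage error is $\epsilon_n$ among root-$n$ consistent one-sided confidence bounds. It is $\epsilon_n^2$ among two-sided intervals that agree to first order, uniformly over the model, with a Wald interval. At the smoothness orders of Kong and Xia (2012, *Econometric Theory* 28, 730–768), these errors are $n^{-5/14}$ and $n^{-5/7}$, in place of the classical $n^{-1/2}$ and $n^{-1}$. The lower bounds cover bootstrap and randomized methods, and for each method they hold along a subsequence at one fixed distribution. A randomized sample-splitting procedure attains both rates.

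## 1. INTRODUCTION

Inference based on regression quantiles (Koenker and Bassett, 1978) is more accurate than the discontinuous score suggests. In the linear model the error of the normal approximation is nearly of order $n^{-1/2}$, with only one derivative of the conditional density (Portnoy, 2012). Smoothing combined with the bootstrap gives refinements (Horowitz, 1998), and the signs of the residuals yield inference that is valid in finite samples (Chernozhukov, Hansen, and Jansson, 2009).

We study how much of this accuracy survives an unknown link. Let $Y$ be a response and $X$ a vector of $d\ge2$ covariates. For fixed $0<\tau<1$, the single-index quantile model is

$$P\{Y\le Q(X)\mid X\}=\tau,\qquad Q(x)=m(\theta^\top x),\qquad |\theta|=1. \tag{1}$$

The rest of the conditional distribution may depend on all of $X$. Root-$n$ asymptotic normality in (1) is studied by Wu, Yu, and Yu (2010), Kong and Xia (2012), and Ma and He (2016). Luo, Baek, and Ma (forthcoming) study local efficiency in a partially linear extension. Kong and Xia assume three derivatives of the link and one derivative of the error density, and they report normal confidence intervals for the coordinates of $\theta$. Their limit theorem gives no rate for the coverage error. One might expect a finer analysis, a bias correction, or a bootstrap to recover the accuracy available in the linear model.

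We show that this is impossible. Let $s$ and $\gamma$ be the smoothness of the link and of the joint density, and define

$$\epsilon_n=n^{1/2}\left(n^{-s/(2s+1)}\right)^{1+\gamma}=n^{-(2s\gamma-1)/(4s+2)}. \tag{2}$$

Under Conditions 1–3 of Section 4, with $s\ge2$ and $1/(2s)<\gamma\le1$, the optimal coverage errors are as follows, up to powers of $\log n$.

| Class of procedures | Optimal error | $s=3,\ \gamma=1$ |
|---|---|---|
| Root-$n$ consistent one-sided bounds | $\epsilon_n$ | $n^{-5/14}$ |
| Two-sided intervals uniformly of Wald type to first order | $\epsilon_n^2$ | $n^{-5/7}$ |

The first row is also the optimal Berry–Esseen rate over all root-$n$ consistent estimators and all standard errors. With a Lipschitz density, no finite smoothness of the link restores the order $n^{-1/2}$. In the examples that prove the lower bounds, the design is uniform and the conditional density at the quantile is a known constant. The loss therefore does not come from estimating either of them.

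Most higher-order semiparametric theory concerns a specified estimator; see Linton (1995), Robinson (1995), Nishiyama and Robinson (2000), and Chernozhukov, Newey, and Singh (2023). Worst-case coverage error as a criterion goes back to Hall and Jing (1995), who treat a location problem. Calonico, Cattaneo, and Farrell (2022) optimize it within a class of local polynomial intervals for a regression function. A recent preprint (arXiv:2612.09246) bounds the accuracy of normal approximation from below over all studentizations of a weakly dependent sum. Freeman (2026) bounds the power of honest intervals using shifts of the target that a nuisance parameter can conceal. We know of no earlier lower bound on coverage error, or procedure with optimal coverage error, for model (1).

Our lower bounds use priors with matching moments, a method from functional estimation (Ibragimov, Nemirovskii, and Khas'minskii, 1987; Lepski, Nemirovski, and Spokoiny, 1999). Failure at a single fixed distribution has a precedent in Ritov and Bickel (1990). The main new ingredient is a construction that conceals a rotation of the index, of size nearly $\epsilon_n/\sqrt n$, up to a total variation distance smaller than every power of $1/n$. Such a rotation is too small to affect first-order theory, but it determines the coverage error.

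Section 2 describes the procedure that attains the bounds. Section 3 introduces the hard examples, and Section 4 gives the conditions and the results. All proofs are in the Appendix.

## 2. THE INFERENCE PROCEDURE AND RELATED ISSUES

We observe $n$ independent copies of $(X,Y)$, with $X$ in the closed unit ball $\mathcal B$. The first coordinate of $\theta$ is positive, and the target is $\psi=\mathbf e^\top\theta$, where $\mathbf e$ is the second coordinate vector.

For $\beta>0$, let $\|f\|_{C^\beta}$ be the maximum of the supremum norms of the derivatives of $f$ up to order $\lceil\beta\rceil-1$ and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the derivatives of that order. Thus $\beta=1$ means bounded and Lipschitz. The procedure uses $s$ and the constant $M$ of Section 4, but it does not use $\gamma$.

### 2.1. Bandwidths and Initial Estimator

Set

$$k=\lceil\log n\rceil,\quad N=\lfloor n/\log^2n\rfloor,\quad h=N^{-1/(2s+1)},\quad r=h^s,\quad \ell=h^{(s+1)/2}.$$

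Then $Nr^2=1/h$ and $Nr=\ell^{-2}$. Reserve $N$ observations for an initial estimator. Divide the others into batches $0,1,\dots,k$. Each batch has three parts $I_1,I_2,I_3$, of sizes $N$, $N$, and $n_3=\lfloor(n-N)/(k+1)\rfloor-2N$. Note that $kn_3/n\to1$.

Take a minimal $r$-net of $\{m:\|m\|_{C^s}\le M\}$ in the supremum norm on $[-1,1]$, and a minimal $r$-net of $\{\theta:|\theta|=1,\ \theta_{(1)}\ge1/M\}$. Each net consists of elements of the set it covers. Let $(\hat m,\vartheta)$ minimize the check loss $\sum_i\rho\{Y_i-m(\theta^\top X_i)\}$ over these nets on the reserved sample, where $\rho(y)=y\{\tau-1(y\le0)\}$. Write

$$u=\vartheta^\top x,\qquad v=x-u\vartheta,\qquad \hat Q(x)=\hat m(u),$$

and define $U_i,V_i$ from $X_i$ in the same way.

### 2.2. One Update in Each Batch

Fix a Lipschitz function $0\le w\le1$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$. Put

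$$\mathcal K(u,u')=\frac{1(|u-u'|\le\ell)}{2\ell}\,(w\hat m')\Big(\frac{u+u'}2\Big),\qquad b_i=\frac{1(|Y_i-\hat Q(X_i)|\le r)}{2r}.$$

In each batch compute

$$\hat W(x)=\frac1N\sum_{j\in I_1}b_j\mathcal K(u,U_j)(v-V_j),\qquad \hat J=\frac1N\sum_{i\in I_2}b_i\hat m'(U_i)\hat W(X_i)V_i^\top+\vartheta\vartheta^\top,$$

$$\zeta_i=\mathbf e^\top\hat J^{-1}\hat W(X_i)\{\tau-1(Y_i\le\hat Q(X_i))\},\qquad i\in I_3. \tag{3}$$

If $\hat J$ is singular, set $\zeta_i=0$. The pairwise differences and the term $\vartheta\vartheta^\top$ follow the double sum and the penalty of Kong and Xia (2012). Estimating different nuisance functions on different subsamples, with undersmoothing, follows Newey and Robins (2018).

### 2.3. Combining the Batches

Let $\bar\zeta_l$ and $\hat\sigma_l^2$ be the averages of $\zeta_i$ and $\zeta_i^2$ in batch $l$, and put $\sigma_*^2=\hat\sigma_0^2+1/k$. With independent standard normal variables $Z_1,\dots,Z_k$, define

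$$\hat\psi_l=\mathbf e^\top\vartheta+\bar\zeta_l+n_3^{-1/2}\Big\{\max\Big(\sigma_*^2-\hat\sigma_l^2,\frac1{2k}\Big)\Big\}^{1/2}Z_l,\qquad \hat\psi=\frac1k\sum_{l=1}^k\hat\psi_l. \tag{4}$$

The added noise is asymptotically negligible. It smooths the distributions of the batch estimates and equalizes their conditional variances, a device familiar from proofs of martingale limit theorems (Bolthausen, 1982).

The standard error is $\hat s=\sigma_*/(kn_3)^{1/2}$. For two-sided inference we use a batch $t$ interval, as in Ibragimov and Müller (2010):

$$\hat I=\hat\psi\pm t_{k-1,1-\alpha/2}\Big\{\frac1{k(k-1)}\sum_{l=1}^k(\hat\psi_l-\hat\psi)^2\Big\}^{1/2}. \tag{5}$$

This interval also accounts for the small extra variance that comes from $\hat W$ and $\hat J$.

## 3. A FAMILY OF HARD EXAMPLES

**Example 3.1.** Let $c_0=\min(\tau,1-\tau)/20$. Fix a smooth, compactly supported density $f_0$ that equals $c_0$ on $[-10,10]$ and has $\tau$th quantile zero. Fix a smooth function $B$, supported in $[-10,10]$, with $B=1$ on $[-2,2]$ and $|B'|\le1/6$. Put $\theta_t=(\cos t,\sin t,0,\dots,0)^\top$.

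Consider triples $(t,m,G)$, where $G:\mathcal B\times R\to R$ vanishes for $|y|\ge2$ and

$$|t|\le0.1,\qquad \|m-\mathrm{id}\|_{C^s}\le0.1,\qquad \|G\|_{C^{1+\gamma}}\le0.1. \tag{6}$$

Let $Q(x)=m(\theta_t^\top x)$ and $\omega(x)=Q(x)+G(x,Q(x))$. Take $X$ uniform on $\mathcal B$, and give $Y$ the conditional density

$$f(y\mid x)=f_0(y)+c_0\{\partial_yG(x,y)-\omega(x)B'(y)\}. \tag{7}$$

For any function $\omega$ with $|\omega|\le2$, formula (7) defines a density that is at least $c_0/2$ on $[-10,10]$ and equals $f_0$ elsewhere. On $[-2,2]$ its distribution function is

$$\tau+c_0\{y+G(x,y)-\omega(x)\}.$$

With our choice of $\omega$, model (1) therefore holds and $\psi=\sin t$.

Call a triple *flat* if $m$ and $G$ are infinitely differentiable, the inequalities in (6) are strict, and $\partial_yG=0$ in a neighborhood of the graph of $Q$. For instance, $(0,\mathrm{id},0)$ is flat. Let $\mathcal S$ be the closure of the flat triples in the norm $|t|+\|m\|_{C^s}+\|G\|_{C^{1+\gamma}}$. Let $\mathcal S_0$ be the closure of those with $t=0$. Both are complete metric spaces, and the law of $(X,Y)$ depends continuously on the triple in total variation.

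Every law from $\mathcal S$ has $f(Q(x)\mid x)\equiv c_0$. For $s=3$ and $\gamma=1$, its link has three continuous derivatives and its conditional density has one. It thus satisfies Conditions 1–3 of Kong and Xia (2012).

The idea behind the example is as follows. When $G$ is held fixed, the data depend on $(\theta,m)$ only through $\omega$. The link is uncertain on the scale $n^{-s/(2s+1)}$, and ripples in $G$ of that width may have height $n^{-s(1+\gamma)/(2s+1)}$. Moving the link from one level of the ripples to another can then cancel a rotation of this size.

The difficulty is that the graphs of the candidate links cross, and $G$ cannot take two values at a crossing. We put the graphs in general position, so that only one relevant crossing occurs at a time. The discrepancy there is absorbed into a term that is linear in the coefficients of the link, and moment matching conceals that term.

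## 4. ASYMPTOTIC PROPERTIES OF CONFIDENCE PROCEDURES

Fix $s\ge2$, $1/(2s)<\gamma\le s$, and $0<\alpha<1$. Let $\mathcal P$ be the class of laws on $\mathcal B\times R$ that satisfy the following conditions.

**Condition 1.** Model (1) holds with $\theta_{(1)}\ge1/M$.

**Condition 2.** The link satisfies $\|m\|_{C^s}\le M$ on $[-1,1]$, and $\int_{-1/2}^{1/2}m'(u)^2du\ge1/M$.

**Condition 3.** The joint density satisfies $\|p\|_{C^\gamma}\le M$, and $p(x,y)\ge1/M$ whenever $|y-Q(x)|\le1/M$. The density of $X$ is at most $M$.

Throughout, $M$ is large enough, depending on $\tau,d,s,\gamma$, that $\mathcal P$ contains all the laws of Example 3.1. This is possible because $\gamma\le s$. The constants $c,C$ do not depend on $n$, and in upper bounds they do not depend on $P\in\mathcal P$. We write TV for total variation distance and put

$$\underline\epsilon_n=\epsilon_n(\log n)^{-15-11\gamma}.$$

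**LEMMA 4.1** (Initial estimator). *Let $e=m-\hat m$ and $I=[-0.9,0.9]$. For large $n$, with probability at least $1-\exp(-1/h)$,*

$$\|\hat Q-Q\|_{L^2(\mathcal B)}+|\vartheta-\theta|+\|e\|_{L^2(I)}+h\|e'\|_{L^2(I)}\le Cr,\qquad \sup_I(|e|+h|e'|)\le Crh^{-1/2}.$$

**LEMMA 4.2** (Concealed rotations). *Fix a flat triple $(t_0,m_0,G_0)$ and $K\ge1$. For large $n$ there are a number $\delta$ with $\sqrt n\delta\asymp\underline\epsilon_n\log n$, laws $P_{t,a,\lambda}$, and finitely supported priors $\Pi_0,\Pi_1,\Pi_2$ for $\lambda$ with the following properties. Write $\mathbb M^i_{t,a}=\int P^n_{t,a,\lambda}\Pi_i(d\lambda)$. Uniformly in $|t|,|a|\le K/\sqrt n$:*

*(a) For $\lambda$ in the support of $\Pi_i$, the law $P_{t,-i\delta,\lambda}$ comes from a flat triple with angle $t_0+t$. These triples converge uniformly to $(t_0,m_0,G_0)$.*

*(b) The densities of $P_{t,a,\lambda}$ have a common support and are affine in $a$. Their logarithms have continuous derivatives in $t$ and $a$ that are bounded by $C$.*

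*(c) $\mathrm{TV}(\mathbb M^i_{t,a},\mathbb M^0_{t,a})=O(n^{-q})$ for every $q>0$.*

*(d) $\mathrm{TV}(\mathbb M^0_{t,a},\mathbb M^0_{t+a,0})\le o(1)\sqrt n|a|$.*

All procedures in the next two theorems may be randomized.

**THEOREM 4.1** (One-sided lower bound). *Let $\hat U_n$ be any sequence of statistics with $\hat U_n-\psi=O_P(n^{-1/2})$ for each $P\in\mathcal P$. Then there is a fixed law $P$ from $\mathcal S$ such that*

$$\limsup_{n\to\infty}\ \underline\epsilon_n^{-1}\,\big|P(\psi\le\hat U_n)-(1-\alpha)\big|=\infty.$$

Taking $\alpha=1/2$ shows that no root-$n$ consistent estimator is median unbiased to order $\underline\epsilon_n$ at every law. The same lower bound then holds for the error of its normal approximation, whatever positive standard error is used.

Any interval can be written as $\tilde\psi\pm z\tilde s$, with $z=\Phi^{-1}(1-\alpha/2)$. We say that it is *of Wald type* if, uniformly over $\mathcal P$,

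$$\sqrt n(\tilde\psi-\psi)/\sigma(P)\xrightarrow{D}N(0,1),\qquad \sqrt n\,\tilde s/\sigma(P)\xrightarrow{P}1,$$

for some $\sigma(P)$ bounded away from zero and infinity. This restricts only first-order behavior. Any correction of the endpoints that is uniformly $o_P(n^{-1/2})$ is allowed.

**THEOREM 4.2** (Two-sided lower bound). *For any sequence of intervals $\tilde I_n$ of Wald type, there is a fixed law $P$ from $\mathcal S_0$ such that*

$$\limsup_{n\to\infty}\ \underline\epsilon_n^{-2}\,\big|P(\psi\in\tilde I_n)-(1-\alpha)\big|=\infty.$$

**THEOREM 4.3** (Attainment). *Suppose in addition that $\gamma\le1$. For large $n$, the procedure of Section 2 satisfies*

$$\sup_{P\in\mathcal P}\sup_{x\in R}\big|P\{(\hat\psi-\psi)/\hat s\le x\}-\Phi(x)\big|\le\epsilon_n(\log n)^C, \tag{8}$$

$$\sup_{P\in\mathcal P}\big|P(\psi\in\hat I)-(1-\alpha)\big|\le\epsilon_n^2(\log n)^C. \tag{9}$$

*The interval $\hat I$ is of Wald type, and $\sqrt n\hat s/\sigma(P)\to1$ in probability uniformly, with*

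$$\sigma^2(P)=\tau(1-\tau)\mathrm E\{\mathbf e^\top J_0^{-1}W_0(X)\}^2.$$

*Here $g_0(x)=p(x,Q(x))$ and*

$$W_0(x)=(wm')(\theta^\top x)\int_{\theta^\top x'=\theta^\top x}(x-x')g_0(x')dx',\qquad J_0=\int g_0(x)m'(\theta^\top x)W_0(x)x^\top dx+\theta\theta^\top,$$

*where the first integral is over a hyperplane section of $\mathcal B$.*

Thus $\hat\psi+\Phi^{-1}(1-\alpha)\hat s$ belongs to the class of Theorem 4.1, and $\hat I$ belongs to the class of Theorem 4.2. Both exponents are therefore exact for $\gamma\le1$.

**Remark** (Scope). Some restriction on the procedures is necessary, since a bound that equals $\pm\infty$ at random can have exact coverage. The theorems concern the absolute coverage error, so they do not rule out conservative inference. For $\gamma>1$ we prove only the lower bounds; these still exclude the classical orders whenever $\gamma<1+1/s$. We have not optimized the logarithmic factors. The procedure of Section 2 is intended to establish attainability, and we make no claim about its small-sample performance.

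## REFERENCES

Bolthausen, E. (1982) Exact convergence rates in some martingale central limit theorems. *Annals of Probability* 10, 672–688.

Calonico, S., M.D. Cattaneo, & M.H. Farrell (2022) Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28, 2998–3022.

Chernozhukov, V., C. Hansen, & M. Jansson (2009) Finite sample inference for quantile regression models. *Journal of Econometrics* 152, 93–103.

Chernozhukov, V., W.K. Newey, & R. Singh (2023) A simple and general debiased machine learning theorem with finite-sample guarantees. *Biometrika* 110, 257–264.

Freeman, H. (2026) Local asymptotic power of honest confidence intervals. arXiv:2607.10558.

Hall, P. & B.-Y. Jing (1995) Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Annals of Statistics* 23, 363–375.

Horowitz, J.L. (1998) Bootstrap methods for median regression models. *Econometrica* 66, 1327–1351.

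Ibragimov, I.A., A.S. Nemirovskii, & R.Z. Khas'minskii (1987) Some problems on nonparametric estimation in Gaussian white noise. *Theory of Probability and Its Applications* 31, 391–406.

Ibragimov, R. & U.K. Müller (2010) $t$-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28, 453–468.

Koenker, R. & G. Bassett (1978) Regression quantiles. *Econometrica* 46, 33–50.

Kong, E. & Y. Xia (2012) A single-index quantile regression model and its estimation. *Econometric Theory* 28, 730–768.

Lepski, O., A. Nemirovski, & V. Spokoiny (1999) On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Linton, O. (1995) Second order approximation in the partially linear regression model. *Econometrica* 63, 1079–1112.

Luo, R., S. Baek, & Y. Ma (forthcoming) Locally efficient estimators for partially linear single index quantile regression. *Statistica Sinica*, doi:10.5705/ss.202025.0456.

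Ma, S. & X. He (2016) Inference for single-index quantile regression models with profile optimization. *Annals of Statistics* 44, 1234–1268.

Newey, W.K. & J.M. Robins (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nishiyama, Y. & P.M. Robinson (2000) Edgeworth expansions for semiparametric averaged derivatives. *Econometrica* 68, 931–979.

Portnoy, S. (2012) Nearly root-$n$ approximation for regression quantile processes. *Annals of Statistics* 40, 1714–1736.

Ritov, Y. & P.J. Bickel (1990) Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18, 925–938.

Robinson, P.M. (1995) The normal approximation for semiparametric averaged derivatives. *Econometrica* 63, 667–680.

Rosenthal, H.P. (1970) On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8, 273–303.

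Tverberg, H. (1966) A generalization of Radon's theorem. *Journal of the London Mathematical Society* 41, 123–128.

Uniform and nonuniform Berry–Esseen bounds for Studentized sums and U-statistics under weak dependence (2026) Preprint, arXiv:2612.09246.

van der Vaart, A.W. & J.A. Wellner (1996) *Weak Convergence and Empirical Processes*. Springer.

Wu, T.Z., K. Yu, & Y. Yu (2010) Single-index quantile regression. *Journal of Multivariate Analysis* 101, 1607–1621.

## APPENDIX: Proofs of Results

Throughout, $n$ is sufficiently large. We write $a_n\preceq b_n$ if $|a_n|\le Cb_n(\log n)^C$. For $\gamma\le1$, the definitions give

$$n^{-1/2}\preceq r\preceq\epsilon_n,\qquad \sqrt n\,r^{1+\gamma}\preceq\epsilon_n. \tag{A.1}$$

**Proof of Lemma 4.1.** The logarithm of the number of candidates is at most $C/h$, because the $r$-entropy of a univariate $C^s$ ball is at most $Cr^{-1/s}$ (van der Vaart and Wellner, 1996, Thm. 2.7.1). The excess risk of a candidate $\tilde Q$ is

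$$\mathcal E(\tilde Q)=\int_{\mathcal B}\int_{Q(x)}^{\tilde Q(x)}\int_{Q(x)}^{y'}p(x,y)\,dy\,dy'\,dx\asymp\|\tilde Q-Q\|_{L^2}^2,$$

by Condition 3 and the bound $|\tilde Q-Q|\le2M$. The excess loss is bounded and has variance at most $C\mathcal E$.

Bernstein's inequality and a union bound show that, with probability at least $1-\exp(-1/h)$, the empirical excess risk of every candidate is within $\mathcal E/2+C/(Nh)$ of $\mathcal E$. Some candidate is uniformly within $Cr$ of $Q$, and $1/(Nh)=r^2$. Hence $D=Q-\hat Q$ satisfies $\|D\|_{L^2}\le Cr$.

Put $\Delta=\theta-(\theta^\top\vartheta)\vartheta$. By Condition 2, there is a ball of radius $c$ inside $\mathcal B$ on which $m'(\theta^\top x)$ has constant sign and modulus at least $c$. If $\Delta\ne0$, then $\hat Q$ is constant in the direction $\Delta/|\Delta|$, while $Q$ has derivative $m'(\theta^\top x)|\Delta|$ in that direction. On the concentric ball of radius $c/2$, therefore,

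$$\big|D\{x+c\Delta/(2|\Delta|)\}-D(x)\big|\ge c^2|\Delta|/2.$$

Integration gives $|\Delta|\le Cr$. Both first coordinates are at least $1/M$, so $\theta^\top\vartheta>0$ and

$$\theta=\vartheta+\Delta+O(r^2). \tag{A.2}$$

It follows that $|\vartheta-\theta|+\|e\|_{L^2(I)}\le Cr$.

Finally, divide $I$ into intervals of length of order $h$. On each of them a Taylor polynomial $T$ of degree $\lceil s\rceil-1$ satisfies $|e-T|+h|e'-T'|\le Cr$. Equivalence of norms on polynomials gives, on that interval,

$$h\|T'\|_{L^2}+h^{1/2}\sup(|T|+h|T'|)\le C\|T\|_{L^2}.$$

These two bounds imply the remaining assertions. ∎

**Proof of Lemma 4.2.** In this proof let $h=n^{-1/(2s+1)}$ and $L=\lceil\log n\rceil$. Take $\eta\asymp L^{-10}$, the sets $S_0,S_1$, and the measures $\pi_{0,i},\pi_{1,i}$ from Lemma 4.3 below. Take $T_\lambda,\mathcal D,c_j$ from Lemma 4.4. Under $\Pi_i$, let the coordinates $\lambda_j$ be independent with laws $\pi_{j\bmod2,\,i}$. Only $O(1/h)$ coordinates enter the construction, and the others are discarded.

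Put

$$A=h^s/L,\qquad \delta=(\eta A)^{1+\gamma}/L^3,\qquad u_t=\theta_{t_0+t}^\top x,\qquad \xi(x)=m_0'(u_0)\,\theta_{t_0+\pi/2}^\top x.$$

Then $\sqrt n\delta\asymp\epsilon_nL^{-14-11\gamma}$, as required. Define

$$m_\lambda(u)=m_0(u)+AT_\lambda(u/h),\qquad G_n(x,y)=G_0(x,y)-\delta\xi(x)\,\mathcal D\Big(\frac{u_0}h,\frac{y-m_0(u_0)}A\Big).$$

We have $\|m_\lambda-m_0\|_{C^s}\le CAh^{-s}=C/L$. Since $A\le h$, the derivatives of order $q$ of $G_n-G_0$ are at most $C_q\delta L^2(\eta A)^{-q}$. Interpolation between consecutive integer orders gives $\|G_n-G_0\|_{C^{1+\gamma}}\le C/L$. Moreover, $G_n-G_0$ vanishes unless $|y-m_0(u_0)|\le3A$.

For any $\lambda$ with coordinates in $[0,1]$, let $P_{t,a,\lambda}$ have uniform design and conditional density (7), with $G=G_n$ and

$$\omega_{t,a,\lambda}(x)=m_\lambda(u_t)+G_0(x,m_0(u_0))+\xi(x)\Big\{a-\delta\sum_jc_j(u_0/h)\lambda_j\Big\}. \tag{A.3}$$

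This function is bounded by 2 and has bounded derivatives in $t$ and $a$. The conditional density is at least $c_0/2$ wherever $B'\ne0$, so (b) follows.

For (a), let $\lambda$ be in the support of $\Pi_i$ and put $Q(x)=m_\lambda(u_t)$. Then $|Q(x)-m_\lambda(u_0)|\le C/\sqrt n=o(\eta A)$. Lemma 4.4 and the flatness of $(t_0,m_0,G_0)$ show that, in a neighborhood of the graph of $Q$,

$$G_n(x,y)=G_0(x,m_0(u_0))-\delta\xi(x)\Big\{i+\sum_jc_j(u_0/h)\lambda_j\Big\}.$$

The right side does not depend on $y$, so $(t_0+t,m_\lambda,G_n)$ is flat. Also $Q(x)+G_n(x,Q(x))=\omega_{t,-i\delta,\lambda}(x)$. This proves (a).

For (c), replace the priors of the coordinates one at a time. With the other coordinates fixed, (A.3) shows that the density has the form $p(1+\lambda_j\chi)$, where $p$ is a density and $\mathrm E_p\chi=0$. Here $|\chi|\le C(A+\delta L^2)\le CA$, and $\chi$ vanishes outside a set of probability $Ch$. Thus $n\mathrm E_p\chi^2\le CnhA^2=C/L^2\le1$.

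The likelihood ratio of the sample is $\sum_q\lambda_j^qE_q$, where $E_q$ is the $q$th elementary symmetric polynomial in the $n$ values of $\chi$. Orthogonality gives

$$\mathrm E_pE_q^2=\binom nq(\mathrm E_p\chi^2)^q\le\frac1{q!}. \tag{A.4}$$

The two priors of $\lambda_j$ live on $[0,1]$ and have the same first $L$ moments. Each replacement therefore changes the mixture by at most $\sum_{q>L}(q!)^{-1/2}$ in total variation. There are $O(1/h)$ replacements and $L\ge\log n$, which proves (c).

For (d), note that $\partial_tm_\lambda(u_t)=\xi(x)+O(A/h+n^{-1/2})$. Hence $|\omega_{t,a,\lambda}-\omega_{t+a,0,\lambda}|\le C|a|h^{s-1}$. The Hellinger distance between the two laws obeys the same bound. Their $n$-fold products are thus within $C\sqrt n|a|h^{s-1}$ in total variation, and so are the mixtures. ∎

**Proof of Theorem 4.1.** Suppose the assertion is false. For an integer $K$, let $F_K$ be the set of triples in $\mathcal S$ such that, for all $n\ge K$,

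$$P(\psi\le\hat U_n)\ge1-\alpha-K\underline\epsilon_n,\qquad P(\psi<\hat U_n)\le1-\alpha+K\underline\epsilon_n,$$

$$P(|\hat U_n-\psi|\le K/\sqrt n)\ge1/2.$$

These sets cover $\mathcal S$. They are closed, since the first and third probabilities are upper semicontinuous in the triple and the second is lower semicontinuous. By Baire's theorem, some $F_K$ contains a neighborhood in $\mathcal S$ of a flat triple.

Apply Lemma 4.2 at that triple, with $4K$ in place of $K$. All the triples in part (a) belong to $F_K$ for large $n$. Put $\psi_t=\sin(t_0+t)$ and $T=3K/\sqrt n$, and note that $\delta=o(n^{-1/2})$.

The mixture $\mathbb M^0_{t,0}$ consists of laws with target $\psi_t$. The mixture $\mathbb M^1_{t+\delta,-\delta}$ consists of laws with target $\psi_{t+\delta}$. By (c) and (d), their total variation distance is $o(\sqrt n\delta)$. Consequently, uniformly in $|t|\le T$,

$$\mathbb M^0_{t,0}(\psi_t<\hat U_n<\psi_{t+\delta})\le2K\underline\epsilon_n+o(\sqrt n\delta)=o(\sqrt n\delta). \tag{A.5}$$

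We now bound the same probability from below, on average over $t$. Fix $\lambda$ in the support of $\Pi_0$, and let $\mathcal L_t$ be the log likelihood ratio of $P^n_{t,0,\lambda}$ to $P^n_{0,0,\lambda}$. Under the latter law, (b) gives $\mathrm E\mathcal L_t\ge-Cnt^2$ and

$$\mathrm E\sup_{|t|\le T}|\mathcal L_t-\mathrm E\mathcal L_t|\le\int_{-T}^T\{\mathrm{Var}(\partial_t\mathcal L_t)\}^{1/2}dt\le C.$$

With probability at least $1/4$, therefore, both $\inf_{|t|\le T}\mathcal L_t\ge-C$ and $|\hat U_n-\psi_0|\le K/\sqrt n$ hold. On this event, $\{t\in[-T,T]:\psi_t<\hat U_n<\psi_{t+\delta}\}$ is an interval of length $\delta$. A change of measure and Fubini's theorem yield

$$\int_{-T}^TP^n_{t,0,\lambda}(\psi_t<\hat U_n<\psi_{t+\delta})\,dt\ge\delta\exp(-C)/4.$$

Average over $\Pi_0$. By (A.5), the left side becomes $o(\delta)$, a contradiction. ∎

**Proof of Theorem 4.2.** On $\mathcal S_0$ we have $\psi=0$, so the coverage probability is continuous in the triple. Suppose the assertion is false. Baire's theorem then gives a flat triple, a neighborhood of it in $\mathcal S_0$, and a constant $K$ such that the coverage error on this neighborhood is at most $K\underline\epsilon_n^2$ for all $n\ge K$.

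Apply Lemma 4.2 at this triple, and define

$$\Psi_n(a)=\mathbb M^0_{0,a/\sqrt n}(0\in\tilde I_n),\qquad |a|\le1.$$

By (b), $\Psi_n$ is a polynomial. The identity in (A.4), with $q=3$ and $|\chi|\le C/\sqrt n$, gives $|\Psi_n'''|\le C$. Parts (a) and (c) give

$$\Psi_n(-i\sqrt n\delta)=1-\alpha+o(n\delta^2),\qquad i=0,1,2.$$

Taking a second difference shows that $\Psi_n''(0)\to0$. For fixed $0<a\le1$, it follows that

$$\tfrac12\{\Psi_n(a)+\Psi_n(-a)\}\ge1-\alpha-Ca^3-o(1). \tag{A.6}$$

On the other hand, (d) gives $\Psi_n(\pm a)=\mathbb M^0_{\pm a/\sqrt n,0}(0\in\tilde I_n)+o(1)$. These mixtures consist of laws in $\mathcal P$ with $\psi=\pm\sin(a/\sqrt n)$. Let $\bar\sigma=\sup_P\sigma(P)$. Because the intervals are of Wald type,

$$\Psi_n(\pm a)\le\Phi(z-a/\bar\sigma)-\Phi(-z-a/\bar\sigma)+o(1)\le1-\alpha-ca^2+o(1).$$

This contradicts (A.6) for small $a$. ∎

**Proof of Theorem 4.3.** Condition on an initial estimator that satisfies the bounds of Lemma 4.1. Let $\mathcal G$ and $\bar\kappa_2$ be as in Lemma 4.5 below. By that lemma and Hoeffding's inequality, outside an event of probability $O(kn^{-2})$, the event $\mathcal G$ holds in every batch and $|\hat\sigma_0^2-\bar\kappa_2|\le1/(4k)$. Condition also on such a batch 0 and on $\mathcal G$ in the other batches. The total probability discarded is $o(\epsilon_n^2)$.

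The variables $S_l=\sqrt{n_3}(\hat\psi_l-\psi)$, $l=1,\dots,k$, are now i.i.d. By Lemma 4.6, their density is $\phi_\varsigma+\chi_o+\chi_e$. Here $\phi_\varsigma$ is the $N(0,\varsigma^2)$ density, $\chi_o$ is odd, and

$$\|\chi_o\|_{L^1}\preceq\epsilon_n,\qquad \|\chi_e\|_{L^1}\preceq\epsilon_n^2,\qquad \varsigma^2-\sigma_*^2\preceq\epsilon_n.$$

Let $a=\|\chi_o+\chi_e\|_{L^1}$. The joint law of the $S_l$ is within $ka$ of $N(0,\varsigma^2I_k)$ in total variation. We have $(\hat\psi-\psi)/\hat s=\sum_lS_l/(\sqrt k\sigma_*)$ and $\sigma_*^2\ge1/k$, so (8) follows.

The event $\{\psi\in\hat I\}$ has probability exactly $1-\alpha$ under $N(0,\varsigma^2I_k)$, whatever the value of $\varsigma$. It is also invariant when all the $S_l$ change sign. Expand the product of their densities. A term with one factor $\chi_o$ and $k-1$ Gaussian factors integrates to zero over this event. The coverage error is therefore at most

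$$k\|\chi_e\|_{L^1}+(1+a)^k-1-ka\preceq\epsilon_n^2,$$

which proves (9).

Lastly, $\sigma_*^2$ and $\varsigma^2$ both equal $\sigma^2(P)+o(1)$, while $k\to\infty$ and $kn_3/n\to1$. The Gaussian approximation in total variation then gives the remaining assertions. ∎

**LEMMA 4.3.** *For $L\ge1$ put $L'=2L+3$ and $\eta=L'^{-10}/32$. There are sets $S_0,S_1\subset[0,1]$, each with $L'$ points, with the following properties.*

*(a) Distinct points of the same set differ by at least $L'^{-2}/8$.*

*(b) Let $\{(x_l,y_l),(x_l',y_l')\}$, $l=1,2$, be different unordered pairs in $S_0\times S_1$, with $x_l\ne x_l'$ and $y_l\ne y_l'$. Then*

$$|(x_1-x_1')(y_2-y_2')-(x_2-x_2')(y_1-y_1')|\ge\eta.$$

*(c) For $j=0,1$, there are a labeling $\iota:S_j\to\{0,1,2\}$ and probability measures $\pi_{j,i}$ on $\iota^{-1}(i)$, $i=0,1,2$, that have the same first $L$ moments.*

**Proof.** Draw all $2L'$ points independently and uniformly. Property (a) fails with probability at most $1/4$.

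Fix the indices of the points in (b). If $\{y_1,y_1'\}\ne\{y_2,y_2'\}$, the determinant is affine in one of $y_2,y_2'$, with slope $\pm(x_1-x_1')$. The probability that (a) holds and the determinant has modulus less than $\eta$ is then at most $16\eta L'^2$. The same bound holds if $\{x_1,x_1'\}\ne\{x_2,x_2'\}$. In the remaining case the determinant is $\pm2(x_1-x_1')(y_1-y_1')$, whose modulus exceeds $\eta$ under (a).

There are at most $L'^8$ choices of indices. Hence (a) and (b) hold together with probability at least $1/4$.

Tverberg's (1966) theorem states that any $2L+3$ points of $R^L$ can be partitioned into three sets whose convex hulls have a common point. Apply it to $\{(x,x^2,\dots,x^L):x\in S_j\}$ to obtain (c). ∎

Fix a smooth function $0\le\varphi\le1$ that equals 1 on $[-2/3,2/3]$ and vanishes outside $(-5/6,5/6)$. Write $T_\lambda(z)=\sum_{j\in\mathbb Z}\lambda_j\varphi(z-j)$.

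**LEMMA 4.4.** *There are smooth functions $\mathcal D$ on $R^2$ and $c_j$ on $R$ with the following properties. The function $\mathcal D(z,\zeta)$ vanishes for $\zeta\notin[-1,3]$, and its derivatives of order $q$ are at most $C_qL^2\eta^{-q}$. The function $c_j$ is supported in $[j-1,j+1]$, and $|c_j|\le CL^2$. If $\lambda_j\in S_{j\bmod2}$ and $\iota(\lambda_j)=i$ for all $j$, then*

$$\mathcal D(z,\zeta)=i+\sum_jc_j(z)\lambda_j\qquad\text{whenever }|\zeta-T_\lambda(z)|\le\eta/20. \tag{A.7}$$

**Proof.** Fix $b\in[0,1]$, and let $(S,S')$ be $(S_0,S_1)$ or $(S_1,S_0)$. Call an unordered pair $\{(x,y),(x',y')\}$ in $S\times S'$ a *collision* if $x\ne x'$ and $|x-x'+b(y-y')|<\eta/2$. By Lemma 4.3(a), a collision has $y\ne y'$.

There is at most one collision. Indeed, two collisions with coordinate differences $(d_1,e_1)$ and $(d_2,e_2)$ would give

$$|d_1e_2-d_2e_1|=|(d_1+be_1)e_2-(d_2+be_2)e_1|<\eta,$$

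contrary to Lemma 4.3(b).

If there is a collision, choose $\varrho$ so that $\iota(x)+\varrho x=\iota(x')+\varrho x'$. Otherwise set $\varrho=0$. In both cases $|\varrho|\le CL^2$. For each $(x,y)\in S\times S'$, assign the value $\iota(x)+\varrho x$ to the interval of radius $\eta/5$ around $x+by$, and assign zero elsewhere. Overlapping intervals either share the same $x$ or form the collision, so the assignment is consistent.

Convolve this step function with a smooth probability kernel supported in $[-\eta/10,\eta/10]$. The result has derivatives of order $q$ bounded by $C_qL^2\eta^{-q}$. It equals $\iota(x)+\varrho x$ within distance $\eta/10$ of $x+by$.

Now take a smooth partition of unity $\{\chi_l\}$ formed from translates of one bump, with $\chi_l$ supported within $c\eta$ of $z_l=lc\eta$. Let $j(l)$ be an integer nearest to $z_l$. Let $j'(l)$ be an adjacent integer such that $z_l$ lies between the two. If $c$ is small enough, then on the support of $\chi_l$,

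$$|T_\lambda(z)-\lambda_{j(l)}-b_l\lambda_{j'(l)}|\le\eta/20,\qquad b_l=\varphi\{z_l-j'(l)\}.$$

Let $\mathcal D_l$ and $\varrho_l$ be the function and the coefficient constructed above for $b=b_l$ and $S=S_{j(l)\bmod2}$. Then

$$\mathcal D(z,\zeta)=\sum_l\chi_l(z)\mathcal D_l(\zeta),\qquad c_j(z)=\sum_{l:\,j(l)=j}\varrho_l\chi_l(z)$$

have all the stated properties. ∎

In the last two lemmas $\gamma\le1$. We consider one batch and condition on an initial estimator that satisfies the bounds of Lemma 4.1. Write

$$\kappa_j=\mathrm E(\zeta_i^j\mid I_1,I_2),\qquad \beta=\sqrt{n_3}(\mathbf e^\top\vartheta+\kappa_1-\psi),\qquad \|Z\|_q=(\mathrm E|Z|^q)^{1/q}.$$

**LEMMA 4.5.** *The variance $\sigma^2(P)$ is bounded away from zero and infinity. There are a nonrandom $\bar\kappa_2=\sigma^2(P)+o(1)$ and an event $\mathcal G$, determined by $I_1,I_2$, with $P(\mathcal G^c)\le Cn^{-2}$, on which*

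$$|\zeta_i|\le C,\qquad |\kappa_1|\le Cr,\qquad |\kappa_2-\bar\kappa_2|\le C\ell^{1/2}.$$

*If $\mathrm E_{\mathcal G}$ denotes expectation given $\mathcal G$, then*

$$|\mathrm E_{\mathcal G}\beta|+|\mathrm E_{\mathcal G}(\beta\kappa_3)|\preceq\epsilon_n,\qquad \mathrm E_{\mathcal G}\beta^4\preceq\epsilon_n^2.$$

**Proof.** *Step 1: means.* Define

$$g(x)=\frac12\int_{-1}^1p(x,\hat Q(x)+ry)\,dy,\qquad \pi(x)=\int_{\hat Q(x)}^{Q(x)}p(x,y)\,dy.$$

For bounded $f$, we have $\mathrm E\{b_if(X_i)\}=\int fg$ and $\mathrm E[f(X)\{\tau-1(Y\le\hat Q(X))\}]=\int f\pi$. The function $g$ is uniformly $\gamma$-Hölder and is bounded below for $u\in I$.

Let $\mu(u),\nu(u),\Gamma(u)$ be the integrals of $g$, $gv$, and $gvv^\top$ over the section $\{\vartheta^\top x=u\}$ of $\mathcal B$. They are uniformly $\gamma$-Hölder on $I$. The means of $\hat W$ and $\hat J$ are

$$\bar W(x)=\int\mathcal K(u,u')\{\mu(u')v-\nu(u')\}du',\qquad J=\int\hat m'(u)H(u)du+\vartheta\vartheta^\top,$$

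where

$$H(u)=\int\mathcal K(u,u')\{\mu(u')\Gamma(u)-\nu(u')\nu(u)^\top\}du'.$$

The function $H$ is uniformly $\gamma$-Hölder and is supported in $[-0.8,0.8]$. It equals $w\hat m'(\mu\Gamma-\nu\nu^\top)+O(\ell^\gamma)$. On $I$, the matrix $\mu\Gamma-\nu\nu^\top$ is at least $c(I_d-\vartheta\vartheta^\top)$. Condition 2 and Lemma 4.1 therefore give $|J^{-1}|\le C$.

Lemma 4.1 and the Hölder bounds also show that $\bar W\to W_0$ uniformly and $J\to J_0$. For the second limit we use that $g_0W_0$ integrates to zero on each section orthogonal to $\theta$.

The matrix $J_0$ is symmetric, is uniformly positive definite, and preserves $\theta^\perp$. On that subspace $\mathrm E(W_0W_0^\top)$ is uniformly positive definite, by Conditions 2 and 3. The projection of $\mathbf e$ on $\theta^\perp$ has length at least $1/M$. Hence $c\le\sigma^2(P)\le C$.

*Step 2: bias.* Put $R=\int\hat W\pi-\hat J\Delta$, with $D$ and $\Delta$ as in the proof of Lemma 4.1. Condition 3 gives

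$$\int|\pi-gD|\le C\int|D|(|D|+r)^\gamma\le Cr^{1+\gamma}.$$

By (A.2), $D(x)=e(u)+\{\hat m'(u)+e'(u)\}v^\top\Delta+O(r^2)$. Since $\vartheta^\top\Delta=0$, we obtain

$$\mathrm ER=\iint\mathcal K(u,u')e(u)\{\mu(u')\nu(u)-\mu(u)\nu(u')\}\,du\,du'+\Big(\int e'H\Big)\Delta+O(r^{1+\gamma}).$$

The kernel is symmetric. The expression in braces is antisymmetric and is $O(\ell^\gamma)$ on the support of the kernel. We may thus replace $e(u)$ by $\{e(u)-e(u')\}/2$, which bounds the first term by

$$C\ell^{1+\gamma}\|e'\|_{L^1(I)}\le C\ell^{1+\gamma}r/h=Cr^{1+\gamma}h^{(s-1)(1-\gamma)/2}.$$

For the second term, smooth $H$ at scale $h$ to get $H_h$, with $|H-H_h|\le Ch^\gamma$ and $|H_h'|\le Ch^{\gamma-1}$. Integration by parts gives

$$\Big|\int e'H\Big|\le\Big|\int e'(H-H_h)\Big|+\Big|\int eH_h'\Big|\le Crh^{\gamma-1}\le Cr^\gamma.$$

Since $|\Delta|\le Cr$, we conclude that

$$|\mathrm ER|\le Cr^{1+\gamma}. \tag{A.8}$$

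*Step 3: fluctuations.* For the mean $\bar Z$ of $N$ i.i.d. variables and $q\ge2$, Rosenthal's (1970) inequality states that

$$\mathrm E|\bar Z-\mathrm EZ|^q\le C_q\{(\mathrm E|Z|^2/N)^{q/2}+\mathrm E|Z|^q/N^{q-1}\}. \tag{A.9}$$

In particular, $\|\bar Z-\mathrm EZ\|_q\le C_q(Na)^{-1/2}$ if $|Z|\le C/a$, $P(Z\ne0)\le Ca$, and $Na\ge1$. Let $\tilde W=\hat W-\bar W$. Taking $a=r\ell$ and then $a=r$ gives, for bounded nonrandom $f$,

$$\sup_x\|\tilde W(x)\|_q\le C_q\ell^{1/2},\qquad \Big\|\int\tilde Wf\Big\|_q\le C_q\ell. \tag{A.10}$$

Cover $[-1,1]$ by $O(1/\ell)$ intervals of length $\ell$. Then $\sup_x|\hat W(x)|$ is at most $C$ times the largest of the averages $(N\ell)^{-1}\sum_jb_j1(U_j\in\text{interval})$. Each average has bounded mean. By (A.9), the largest deviation from the means has $q$-norm at most $C_q\ell^{1/2-1/q}$. Applying (A.9) conditionally on $I_1$, and then (A.10), gives $\|\hat J-J\|_q\le C_q\ell$.

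The summands of $\int\hat W\pi$ are bounded by $2b_jF(U_j)$, where $F(u')=\int|\mathcal K(u,u')\pi(x)|dx$. Lemma 4.1 gives $\int F^2\le Cr^2$ and $\sup F\le Crh^{-1/2}$. The second and fourth moments of a summand are thus at most $Cr$ and $Cr/h$. By (A.9), $\|\int\tilde W\pi\|_4\le C(r/N)^{1/2}=Cr\ell$. Combining this with the bound on $\hat J-J$ and with (A.8), we get

$$\sqrt n\,\|R\|_4\preceq\epsilon_n+\sqrt r. \tag{A.11}$$

*Step 4: conclusion.* Let $f_j(x)$ be the density of $X$ times $\mathrm E[\{\tau-1(Y\le\hat Q(x))\}^j\mid X=x]$. Then $\kappa_j=\int(\mathbf e^\top\hat J^{-1}\hat W)^jf_j$. Define $\bar\kappa_j$ by the same formula with $J$ and $\bar W$. By Step 1 and the bound $\int|\pi|\le Cr$, we have $\bar\kappa_2=\sigma^2(P)+o(1)$. Put

$$\Xi=|\hat J-J|+\int|\tilde W|^2+\sum_{j=2}^3\Big|\int(\mathbf e^\top J^{-1}\bar W)^{j-1}f_j\tilde W\Big|.$$

Step 3 gives $\|\Xi\|_q\le C_q\ell$. Let $\mathcal G=\{\sup|\hat W|\le C,\ \Xi\le\ell^{1/2}\}$, with $C$ large. Markov's inequality with large $q$ gives $P(\mathcal G^c)\le Cn^{-2}$.

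On $\mathcal G$ we have $|\zeta_i|\le C$ and $|\kappa_1|\le C\int|\pi|\le Cr$. Expanding the powers gives $|\kappa_j-\bar\kappa_j|\le C\Xi$ for $j=2,3$. By (A.2), also on $\mathcal G$,

$$\beta=\sqrt{n_3}\{\mathbf e^\top\hat J^{-1}R+O(r^2)\}=\sqrt{n_3}\{\mathbf e^\top J^{-1}R+O(\Xi|R|+r^2)\}.$$

Now (A.1) and (A.11) give $\mathrm E_{\mathcal G}\beta^4\preceq\epsilon_n^4+r^2\preceq\epsilon_n^2$. By (A.8), (A.11), and the Cauchy–Schwarz inequality,

$$|\mathrm E_{\mathcal G}\beta|+|\mathrm E_{\mathcal G}\{\beta(\kappa_3-\bar\kappa_3)\}|\preceq\epsilon_n+(\ell+n^{-1})(\epsilon_n+\sqrt r)\preceq\epsilon_n,$$

because $\ell\sqrt r=N^{-1/2}$. Since $\bar\kappa_3$ is bounded, the proof is complete. ∎

**LEMMA 4.6.** *Fix $\sigma_*^2$ with $|\sigma_*^2-1/k-\bar\kappa_2|\le1/(4k)$, and put $\varsigma^2=\sigma_*^2+\mathrm E_{\mathcal G}\beta^2$. Then $\varsigma^2-\sigma_*^2\preceq\epsilon_n$. Given $\mathcal G$, the density of $S=\sqrt{n_3}(\hat\psi_l-\psi)$ is $\phi_\varsigma+\chi_o+\chi_e$, where $\chi_o$ is odd, $\chi_e$ is even, $\|\chi_o\|_{L^1}\preceq\epsilon_n$, and $\|\chi_e\|_{L^1}\preceq\epsilon_n^2$.*

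**Proof.** The first assertion follows from $(\mathrm E_{\mathcal G}\beta^2)^2\le\mathrm E_{\mathcal G}\beta^4$. The characteristic functions of $S$ and of $\phi_\varsigma$ are both bounded in modulus by $\exp\{-t^2/(4k)\}$. Their absolute integrals over $|t|>\log^2n$ are thus $O(n^{-2})$.

Let $|t|\le\log^2n$, and condition on $I_1,I_2$ in $\mathcal G$. By Hoeffding's inequality, the maximum in (4) equals $\sigma_*^2-\hat\sigma_l^2$ except with probability $2\exp(-cn_3/k^2)$. Since $\hat\sigma_l^2\le C$, using this value everywhere in the formula for the characteristic function causes an error of at most $C\exp(Ct^2-cn_3/k^2)=O(n^{-2})$. With $a=t/\sqrt{n_3}$, the formula then factorizes:

$$\mathrm E\{\exp(\mathrm itS)\mid I_1,I_2\}=\exp\{-\sigma_*^2t^2/2+\mathrm it\sqrt{n_3}(\mathbf e^\top\vartheta-\psi)\}\,\big[\mathrm E\{\exp(\mathrm ia\zeta_i+a^2\zeta_i^2/2)\mid I_1,I_2\}\big]^{n_3}+O(n^{-2}).$$

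We have $\exp(\mathrm ix+x^2/2)=1+\mathrm ix+\mathrm ix^3/3+O(x^4)$. The logarithm of the expectation in brackets is therefore

$$\mathrm ia\kappa_1+\mathrm ia^3\kappa_3/3+O(a^4+a^2r^2).$$

By (A.1), it follows that

$$\mathrm E_{\mathcal G}\exp(\mathrm itS)-\exp(-\sigma_*^2t^2/2)\,\mathrm E_{\mathcal G}\exp(\mathrm i\Theta)\preceq\epsilon_n^2,\qquad \Theta=t\beta+\frac{t^3\kappa_3}{3\sqrt{n_3}}.$$

Lemma 4.5 gives

$$\mathrm E_{\mathcal G}\Theta\preceq\epsilon_n,\qquad \mathrm E_{\mathcal G}\Theta^2-t^2\mathrm E_{\mathcal G}\beta^2\preceq\epsilon_n^2,\qquad \mathrm E_{\mathcal G}\Theta^4\preceq\epsilon_n^2.$$

Taylor's theorem now yields

$$\mathrm E_{\mathcal G}\sin\Theta\preceq\epsilon_n,\qquad \mathrm E_{\mathcal G}\cos\Theta-\exp(-t^2\mathrm E_{\mathcal G}\beta^2/2)\preceq\epsilon_n^2.$$

Let $\chi_o$ and $\chi_e$ be the odd and even parts of the density of $S$ minus $\phi_\varsigma$. They correspond to the imaginary and real parts of its Fourier transform. Fourier inversion gives $\sup|\chi_o|\preceq\epsilon_n$ and $\sup|\chi_e|\preceq\epsilon_n^2$, which bounds their absolute integrals over $[-\log n,\log n]$.

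Outside this interval, $\phi_\varsigma$ has mass $O(n^{-2})$. By Hoeffding's inequality and the Gaussian tail bound,

$$P(|S|>\log n\mid\mathcal G)\le P(|\beta|>1\mid\mathcal G)+C\exp(-c\log^2n)\le\mathrm E_{\mathcal G}\beta^4+O(n^{-2})\preceq\epsilon_n^2.$$

This proves both $L^1$ bounds. ∎
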